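# Smoothing Sum-Product Networks Requires Nearly Quadratic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard linear time algorithms for Sum-Product Networks (SPNs) and decomposable Boolean circuits (DNNFs) assume that the circuit is smooth: the children of every sum mention the same variables. A circuit of size $s$ over $n$ variables can be smoothed in size $O(ns)$, and it has been open whether this quadratic cost is necessary. The best existing lower bound for unstructured outputs exceeds $s$ by an inverse Ackermann factor, and it covers only a restricted class of algorithms. We show that the quadratic cost is essentially unavoidable. For every polynomial size $s\ge n^{1+\varepsilon}$ there is a decision-DNNF of size at most $s$ whose smooth equivalents all have size $\Omega(ns/\log^3 n)$, against an upper bound of $O(ns/\log n)$. There are also decision-DNNFs of size at most $n$ whose smooth equivalents need size $n^{2-o(1)}$. The proof has three parts: 1) a small circuit that partitions its variables in many pseudorandom ways; 2) a reduction by differentiation, which forces any equivalent smooth circuit to reflect these partitions in its scopes; and 3) a counting argument showing that these scopes share little work. We apply the method to the approximation of distributions by smooth SPNs and to inference over semirings.

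## 1 Introduction

Sum-Product Networks [17] and their Boolean counterparts, circuits in decomposable negation normal form (DNNF), are widely used because inference takes only one or two passes over the circuit. These passes rely on decomposability and on *smoothness*, which the SPN literature calls *completeness*. Knowledge compilers naturally produce circuits with the first property but not the second. The usual repair, due to Darwiche [4], inserts the missing variables below each sum. It turns a circuit of size $s$ over $n$ variables into one of size $O(ns)$.

Shih, Van den Broeck, Beame and Amarilli [18] report that this cost was identified as a major challenge at the 2017 Dagstuhl seminar on knowledge compilation [6]. They reduced it to $O(s\,\alpha(s,n))$ for *structured* circuits, where $\alpha$ is the inverse Ackermann function. They also proved a lower bound of $\Omega(s\,\alpha(s,n))$, but only for algorithms that keep the original circuit and add gates to it. Larger lower bounds are known when the output must keep a prescribed variable tree [18] or must be an ordered decision diagram [2]. However, the hard inputs there are structured, so they have near-linear smooth circuits once the restriction on the output is dropped. Recent separations in knowledge compilation, such as [1], count balanced rectangles, a measure that bounds smooth and non-smooth circuits alike. Current work still quotes the $O(ns)$ bound and designs algorithms to avoid paying it [20]. To our knowledge, no superlinear lower bound was known for unrestricted smooth outputs.

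In this paper we settle the question up to lower-order factors. Whenever $n^{1+\varepsilon}\le s\le 2^{n^{1/3}}$, we show that the worst-case size after smoothing lies between
$$
\Omega\!\left(\frac{ns}{\log^2 s\,\log n}\right)\qquad\text{and}\qquad O\!\left(\frac{ns}{\log s}\right).
$$
For $s=n$ it is $n^{2-o(1)}$. The lower bounds are unconditional. The input is a decision-DNNF, while the output may be any smooth DNNF, deterministic or not.

One step of our proof shares an identity with the moment algorithm of Zhao and Gordon [22]. They view an SPN as a mixture of exponentially many induced trees and group the trees by whether they use a given edge. By multilinearity, the total weight of such a group is a forward value times a backward derivative, as in Darwiche's differential approach [5]. They use this identity to compute posterior moments quickly. We use it to constrain the network: the two factors depend on complementary sets of variables, so a node can carry noticeable weight only if its scope is aligned with the target function.

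The argument has three steps. 1) We build a small circuit that splits its variables into color classes in $N$ different ways. 2) Using the identity, we show that for each of these colorings, any equivalent smooth circuit has a scope close to a balanced union of classes. 3) A smooth circuit can enlarge scopes only by *disjoint* unions, and we show that producing all these scopes takes almost $Nn$ such unions. The weighted form of the identity extends the bound to SPNs that only approximate a distribution. We also obtain lower bounds for semiring algorithms that try to bypass smoothing.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\triangle$ for symmetric difference. The size $|\mathcal S|$ of a circuit counts both its nodes and its edges. All variables are Boolean. We use Hoeffding's inequality in the following form: a sum of $q$ independent variables in $[-1,1]$ exceeds its mean by $\gamma q$ or more with probability at most $e^{-\gamma^2q/2}$, and likewise for the lower tail.

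### 2.1 Decomposable Circuits and Smoothing

An SPN is a rooted directed acyclic graph of sum and product nodes, with univariate distributions at the leaves and positive weights on the edges leaving sums. The *scope* of a node is the set of variables at the leaves below it. The network is *decomposable* if the children of each product have disjoint scopes, and *smooth* if the children of each sum have equal scopes. We write $V_v$ for the value of node $v$. The *support* of the network is the set of assignments with $V_{\rm root}>0$, and its distribution is proportional to $V_{\rm root}$.

A DNNF is a decomposable circuit with $\vee$ and $\wedge$ in place of sums and products, and with literals or constants at the leaves. It is a *decision-DNNF* if every disjunction has the form $(Y\wedge C_1)\vee(\neg Y\wedge C_0)$ for a variable $Y$. Such circuits are *deterministic*: the children of a disjunction are mutually exclusive.

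**Definition 1.** $\Gamma(n,s)$ is the maximum, over decision-DNNFs with at most $n$ variables and size at most $s$, of the minimum size of an equivalent smooth DNNF.

Lupanov's table method (see [10]) saves a logarithm in the classical construction.

**Proposition 1.** Let $n\le s\le 2^n$. Every DNNF of size at most $s$ over at most $n$ variables has an equivalent smooth DNNF of size $O(ns/\log s)$. Determinism is preserved.

*Proof.* Let $b=\lceil\frac12\log_2 s\rceil$ and divide the variables into at most $\lceil n/b\rceil$ groups of size at most $b$. For each nonempty subset of each group, build the conjunction of the tautologies $X\vee\neg X$ over that subset. Extending smaller subsets one variable at a time, this costs $O(2^b\lceil n/b\rceil)$. The variables missing from a child of a disjunction can then be supplied by at most $\lceil n/b\rceil$ of these gates. ∎

We prove our lower bounds for SPNs with a prescribed support, which covers satisfiable, nonconstant smooth DNNFs. Indeed, in such a circuit we can delete the unsatisfiable nodes and then the nodes of empty scope, without changing the function or any remaining scope. Giving every edge weight 1 yields a smooth decomposable SPN whose support is the set of models.

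We also replace each product by binary products, regarding a product with one child as a sum. From now on $\nu$ denotes the number of nodes after this step, so $\nu\le|\mathcal S|$.

### 2.2 Networks as Mixtures of Induced Trees

An *induced tree* is obtained by starting at the root and following one edge out of each sum node reached and all edges out of each product node reached. Its *value* is the product of its edge weights and leaf values. By distributivity, $V_{\rm root}$ is the sum of the values of all induced trees (see [22, Theorem 1]).

In a decomposable network, an induced tree contains at most one path from the root to any node $v$. Two such paths would part at a product node, and two children of that node would then have scopes containing the nonempty scope of $v$. For the same reason, an induced tree has at most one leaf for each variable.

## 3 A Nearly Quadratic Lower Bound for Smoothing

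The construction has three free parameters: an odd integer $t\ge3$, a power of two $N\ge 2$, and the number $n$ of main variables. It helps to think of $t$ as a constant and $N$ as a polynomial in $n$. Set
$$
k=t^2,\qquad \tau=t+t^t,\qquad \gamma=2^{-k-5},
$$
$$
m=\left\lceil \frac{4\tau}{\gamma}\ln(4Nn)\right\rceil,\qquad K=\frac{8m}{\gamma^2},\qquad d=\left\lceil\frac{4\ln n}{\gamma^2}\right\rceil,\qquad M=\left\lceil 4d\,(4N)^{2/k}\right\rceil .
$$
We call the parameters *admissible* if $n\ge\max\{m^2,K/\gamma\}$, and we assume this throughout.

### 3.1 A Small Circuit Can Hold Many Partitions

Divide $[k]$ into $t$ groups of $t$ positions. For $\xi\in\{\pm1\}^k$, let $F(\xi)=1$ if $\xi$ equals $+1$ on some entire group, and $F(\xi)=0$ otherwise. Both values of $F$ have short witnesses. A *certificate* is a pair $\rho=(I,b)$, where either $b=1$ and $I$ is a group, or $b=0$ and $I$ consists of one position from each group. There are $\tau$ certificates, each with $|I|=t$, and
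$$
F(\xi)=b\iff\text{some certificate }(I,b)\text{ has }\xi_h=2b-1\text{ for all }h\in I. \tag{1}
$$

We use $F$ to color the main variables $X_1,\dots,X_n$ with $m$ colors, in a way that depends on a *context* $i\in[N]$. Give each $j\in[n]$ an ordered pair of candidate colors $(p_j^0,p_j^1)\in[m]^2$, using all $m^2$ pairs as evenly as possible. Since $n\ge m^2$, each pair is used between $n/(2m^2)$ and $2n/m^2$ times.

Each context $i$ has an *address* $a_i\in[M]^k$, and each $j$ has a *table* $r_j:[k]\times[M]\to\{\pm1\}$. These will be chosen in Section 3.2. Define
$$
\xi_{ij}=\big(r_j(h,a_{i,h})\big)_{h\in[k]},\qquad c_i(j)=p_j^{F(\xi_{ij})} .
$$
For each context $i$, the *classes* $C_{i,\ell}=\{j:c_i(j)=\ell\}$ partition $[n]$. No class is empty, because the pair $(\ell,\ell)$ is used.

All $Nm$ classes can be assembled from a small common stock of sets, provided that the sets may overlap. For a color $\ell$, a certificate $\rho=(I,b)$ and a partial address $e\in[M]^I$, define the *cell*
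$$
G(\ell,\rho,e)=\{j:\ p_j^b=\ell\ \text{ and }\ r_j(h,e_h)=2b-1\text{ for all }h\in I\}.
$$
There are $m\tau M^t$ cells, each of size at most $2n/m$. By (1),
$$
C_{i,\ell}=\bigcup_{\rho=(I,b)}G(\ell,\rho,a_i|_I). \tag{2}
$$

We now describe a circuit $\Phi$. Besides the main variables, it has a string $Z$ of $\log_2N$ bits. For each color $\ell$ it also has a string $Y_\ell$ of $\lceil\log_2\tau\rceil$ bits and a string $Y'_\ell$ of $\lceil\log_2(2n/m)\rceil$ bits.

1. For each cell $G(\ell,\rho,e)$ there is one shared subcircuit. It is a decision tree that reads $Y'_\ell$ as the index of an element $j$ of the cell and returns the literal $X_j$.
2. For each context $i$ and color $\ell$, a decision tree reads $Y_\ell$ as the index of a certificate $\rho=(I,b)$ and continues to the subcircuit of $G(\ell,\rho,a_i|_I)$.
3. At the root, a decision tree reads $Z$ as a context $i$ and continues to the conjunction of the $m$ trees built for $i$ in step 2.

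An index that is out of range leads to false. We identify an assignment to the main variables with the set $x\subseteq[n]$ of positions equal to 1.

**Lemma 1.** $\Phi$ is a decision-DNNF with at most $2n$ variables and size
$$
O\big(\tau(Nm+M^tn)\big). \tag{3}
$$
A pair $(i,x)$ extends to a model of $\Phi$ if and only if $x$ meets every class of context $i$.

*Proof.* By (2), the $\ell$th conjunct for context $i$ mentions only $Y_\ell$, $Y'_\ell$ and the variables in $C_{i,\ell}$. The conjunctions are therefore decomposable, and every disjunction is a decision. The three steps cost $O(m\tau M^t\cdot n/m)$, $O(Nm\tau)$ and $O(N)$. Since $\log_2N\le m$ and $\tau\le m\le\sqrt n$, there are at most $\sqrt n\,(3+2\log_2n)$ additional variables. This is at most $n$ because $n\ge2^{14}$. Finally, by (2), the $\ell$th conjunct can be satisfied by a choice of $Y_\ell,Y'_\ell$ exactly when $x$ meets $C_{i,\ell}$. ∎

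A *transversal* of context $i$ is a set containing exactly one element of each class. Every $j$ lies in a transversal, and removing $j$ from it leaves a class unmet. Hence $\Phi$ depends on every main variable.

### 3.2 The Hardness of Sharing Scopes

Call $L\subseteq[m]$ *balanced* if $m/3\le|L|\le2m/3$, and put $W_{i,L}=\bigcup_{\ell\in L}C_{i,\ell}$. We want to show that these sets cannot be assembled from large, widely shared, disjoint pieces. To this end we construct a signed statistic that is large on $W_{i,L}$ but, on any fixed piece, is small in almost every context.

Let $\chi(\xi)=\prod_h\xi_h$. For $i\in[N]$, $L\subseteq[m]$ and $B\subseteq[n]$, define
$$
\sigma_L(j)=\mathbb I[p_j^1\in L]-\mathbb I[p_j^0\in L],\qquad \psi_{i,L}(B)=\sum_{j\in B}\sigma_L(j)\,\chi(\xi_{ij}).
$$
Each summand lies in $[-1,1]$, and $\psi_{i,L}$ is additive over disjoint unions. A set $B$ of size $K$ is *biased* for context $i$ if $\psi_{i,L}(B)>\gamma K$ for some $L\subseteq[m]$.

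We need one moment of $F$ under the uniform distribution. Let $T_g$ indicate that group $g$ is all $+1$, and let $\chi_g$ be the product of the signs in that group. Then $1-F=\prod_g(1-T_g)$ and $\mathbb E[\chi_g(1-T_g)]=-2^{-t}$. The groups are independent, $\mathbb E[\chi]=0$, and $t$ is odd, so
$$
\mathbb E[\chi F]=-(-2^{-t})^t=2^{-k}=32\gamma. \tag{4}
$$

**Lemma 2.** The addresses and tables can be chosen so that:

(a) $\psi_{i,L}(W_{i,L})\ge4\gamma n$ for every context $i$ and every balanced $L$;

(b) every set of size $K$ is biased for fewer than $d$ contexts.

*Proof.* First choose the addresses independently and uniformly. Call a nonempty set of $u\le d$ contexts *even* if, at each position $h\in[k]$, every value occurs an even number of times among their addresses. In that case $u$ is even, and at each position at least $u/2$ of the $u$ entries repeat an earlier entry. At one position this has probability at most $2^u(d/M)^{u/2}$. The probability that an even set exists is therefore at most
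$$
\sum_{u=1}^dN^u(4d/M)^{uk/2}\le\sum_{u=1}^d4^{-u}<\frac13 .
$$
Fix addresses with no even set.

Now choose all table entries as independent uniform signs. For a fixed $j$, consider the product of $\chi(\xi_{ij})$ over a nonempty set of at most $d$ contexts. Some table entry occurs in it an odd number of times, so it has mean zero. Thus any $d$ of these signs are independent and uniform. Different $j$ use different tables, so the vectors $(\chi(\xi_{ij}))_{j\in[n]}$ of any $d$ distinct contexts are independent and uniform. We will also use that $4N\le e^m$, which gives
$$
N2^me^{-4m}\le\tfrac14e^{-2m}. \tag{5}
$$

For (a), fix $i$ and a balanced $L$. We have
$$
\mathbb I[j\in W_{i,L}]=\mathbb I[p_j^0\in L]+\sigma_L(j)F(\xi_{ij}).
$$
Each $\xi_{ij}$ is uniform. By (4), $\psi_{i,L}(W_{i,L})$ is therefore a sum of $n$ independent terms in $[-1,1]$ with total mean $32\gamma\sum_j\sigma_L(j)^2$. Moreover,
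$$
\sum_j\sigma_L(j)^2\ge2|L|(m-|L|)\cdot\frac{n}{2m^2}\ge\frac{2n}9,
$$
so the mean exceeds $5\gamma n$. The sum falls below $4\gamma n$ with probability at most $e^{-\gamma^2n/2}\le e^{-\gamma^2K/2}=e^{-4m}$. By (5) and a union bound, (a) fails with probability at most $1/4$.

For (b), a fixed set of size $K$ is biased for a fixed context with probability at most $2^me^{-\gamma^2K/2}=2^me^{-4m}$. These events are independent for any $d$ distinct contexts. Hence (b) fails with probability at most
$$
n^K\big(N2^me^{-4m}\big)^d\le4^{-d}e^{K\ln n-2md}\le\frac14,
$$
since $2md\ge K\ln n$. Both properties hold with probability at least $1/2$. ∎

We fix such a choice for the rest of the paper.

**Remark.** Functions with short certificates for both values and substantial high-degree Fourier mass were used by Jukna, Razborov, Savický and Wegener [9] for lower bounds on decision trees. Obtaining high independence from a few table lookups is an idea of Siegel [19].

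### 3.3 From Induced Trees to Scopes by Differentiation

Let $\mathcal S$ be a smooth decomposable SPN whose root scope contains all the main variables. It need not resemble $\Phi$, so we must recover the classes from the function that it computes. Write $U_v=\{j:X_j\in{\rm scope}(v)\}$.

**Definition 2.** $\mathcal S$ *resolves* context $i$ if $|U_v\triangle W_{i,L}|\le\gamma n$ for some node $v$ and some balanced $L$.

Fix a context $i$. Evaluate the leaves over $Z$ at the bits of $i$ and the leaves over main variables at $x$, and set all other leaves to 1. Let $V_v(x)$ be the resulting value of $v$, and let $D_v(x)=\partial V_{\rm root}/\partial V_v$. The next lemma is the node version of the identity in [22, Lemma 2], together with the separation of variables that we need.

**Lemma 3.** The total value of the induced trees containing $v$ is $D_v(x)V_v(x)$. Both factors are nonnegative, $V_v(x)$ depends only on $x\cap U_v$, and $D_v(x)$ depends only on $x\setminus U_v$.

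*Proof.* Replace $v$ by a leaf carrying an indeterminate. No induced tree reaches $v$ twice, so the root value is affine in this indeterminate. Its coefficient $D_v$ is the total value of the induced trees of the modified network that contain $v$, with the factor at $v$ omitted. Every other leaf of such a tree is separated from $v$ at a product node, so its variable lies outside ${\rm scope}(v)$. Attaching at $v$ the induced trees of the subnetwork rooted at $v$ produces each original induced tree through $v$ exactly once. The attached trees have total value $V_v$ and use only variables in ${\rm scope}(v)$. ∎

For a node $v$ and $L\subseteq[m]$, let $A_{v,L}$ be the set of transversals of context $i$ that avoid $U_v\triangle W_{i,L}$. Equivalently, a transversal $x$ lies in $A_{v,L}$ when $L$ is exactly the set of colors in $x\cap U_v$.

Take a transversal $x$ and any induced tree. Walk down from the root, always moving to a child in the tree with the largest value of $|x\cap U_v|$. This number starts at $m$ and ends at most 1. It is unchanged at sum nodes by smoothness, and at least half of it survives each product node. The first node at which it is at most $2m/3$ therefore has $x\in A_{v,L}$ with $L$ balanced. As every induced tree contains such a node, Lemma 3 gives, for each transversal $x$,
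$$
V_{\rm root}(x)\le\sum_v\ \sum_{L\text{ balanced}}\mathbb I[x\in A_{v,L}]\;D_v(x)V_v(x). \tag{6}
$$

To measure the sets $A_{v,L}$, we define a distribution $P_i$ on transversals. Independently for each color $\ell$, choose uniformly one of the certificates whose cell in (2) is nonempty, and then choose a uniform element of that cell. Let $\pi_\ell$ be the law of this element. There are at most $\tau$ such cells, each of size at most $2n/m$, so
$$
\pi_\ell(j)\ge\frac{m}{2\tau n}\qquad\text{for all }j\in C_{i,\ell}.
$$

**Lemma 4.** Let $\theta=(4Nn)^{-2}$. If $\mathcal S$ does not resolve $i$, then $P_i(A_{v,L})\le\theta$ for every node $v$ and every balanced $L$.

*Proof.* Put $E=U_v\triangle W_{i,L}$, so that $|E|>\gamma n$. The classes partition $[n]$, and hence
$$
P_i(A_{v,L})=\prod_{\ell=1}^m\big(1-\pi_\ell(E)\big)\le\exp\Big(-\frac{m|E|}{2\tau n}\Big)\le\exp\Big(-\frac{m\gamma}{2\tau}\Big)\le\theta. \qquad ∎
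$$

**Lemma 5.** If the support of $\mathcal S$ is the set of models of $\Phi$ and $\nu\le Nn$, then $\mathcal S$ resolves every context.

*Proof.* Fix $i$. An induced tree has at most one leaf per variable, and every leaf is positive at some value. So $V_{\rm root}(x)>0$ exactly when $(i,x)$ extends to a model. By Lemma 1, this means that $x$ meets every class.

Call a pair $(v,L)$ *active* if $D_v(x)V_v(x)>0$ for some $x\in A_{v,L}$. We claim that each node lies in at most one active pair. Suppose that $x$ witnesses $(v,L)$ and $x'$ witnesses $(v,L')$, and put $x''=(x\cap U_v)\cup(x'\setminus U_v)$. By Lemma 3,
$$
V_{\rm root}(x'')\ge D_v(x'')V_v(x'')=D_v(x')V_v(x)>0 .
$$
Thus $x''$ contains every color. Its colors are $L\cup([m]\setminus L')$, so $L'\subseteq L$. By symmetry $L=L'$.

Every transversal has $V_{\rm root}(x)>0$. By (6), the sets $A_{v,L}$ with $(v,L)$ active and $L$ balanced cover all transversals, and there are at most $\nu$ of them. If $i$ were not resolved, Lemma 4 would give $1\le\nu\theta<1$. ∎

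**Remark.** Walking to a balanced node and exchanging subtrees there is classical in monotone complexity [21, 8], and it has been applied to DNNFs [3] and SPNs [12]. It is normally used to show that many rectangles are needed. That cannot work here, because $\Phi$ itself is small. We use it to determine which *scopes* must occur.

### 3.4 Counting Blocks: from Linear to Quadratic

A sum node in a smooth network creates no new scope, so every scope is built from single variables by disjoint unions. We now show that this is expensive. Put
$$
\Lambda=\frac{\gamma Nn}{4Kd},
$$
and note that $\Lambda\le Nn$.

**Lemma 6.** If $\mathcal S$ resolves at least $N/4$ contexts, then $\nu\ge\Lambda$.

*Proof.* In one bottom-up pass, we give every node a *remainder* $R_v\subseteq U_v$ with $|R_v|<K$, and we give some product nodes a *block* $B_v$ of size exactly $K$.

- At a leaf, set $R_v=U_v$.
- At a sum node, copy the remainder of the first child.
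- At a product node, take the union of the two children's remainders. If it has at least $K$ elements, remove $K$ of them to form $B_v$. Whatever is left is $R_v$.

By induction, using smoothness at sums and decomposability at products, each $U_v$ is the disjoint union of $R_v$ and some blocks. The blocks do not depend on any context.

Suppose that $v$ and $L$ resolve context $i$. By Lemma 2(a),
$$
\psi_{i,L}(U_v)\ge\psi_{i,L}(W_{i,L})-|U_v\triangle W_{i,L}|\ge3\gamma n .
$$
The remainder contributes less than $K\le\gamma n$ to this sum. The decomposition of $U_v$ has at most $n/K$ blocks, and each block that is not biased for $i$ contributes at most $\gamma K$. Such blocks contribute at most $\gamma n$ in total. The biased blocks must therefore contribute at least $\gamma n$, so there are at least $\gamma n/K$ of them.

Now count the pairs $(i,w)$ such that node $w$ has a block that is biased for $i$. There are at least $(N/4)\,\gamma n/K$ such pairs. By Lemma 2(b), there are at most $\nu d$. ∎

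**Remark.** This count follows the pattern of the Nechiporuk–Mehlhorn–Pippenger bound for matrices without large all-one submatrices [14, 13, 16]. Find et al. [7] refined that bound to show that disjoint unions can cost more than arbitrary unions. We use a signed statistic because our scopes are determined only approximately, and because the network is free to choose $L$ in each context.

**Theorem 1.** For admissible parameters, every smooth decomposable SPN whose support is the set of models of $\Phi$ has size at least $\Lambda$. The same holds for every smooth DNNF equivalent to $\Phi$.

*Proof.* The root scope contains every main variable, since $\Phi$ depends on all of them. If $\nu>Nn$ we are done. Otherwise apply Lemmas 5 and 6. ∎

It remains to choose the parameters.

**Theorem 2.** The following hold for all sufficiently large $n$.

(i) For each fixed $\varepsilon>0$ and all $s$ with $n^{1+\varepsilon}\le s\le2^{n^{1/3}}$,
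$$
\Omega\!\left(\frac{ns}{\log^2s\,\log n}\right)\le\Gamma(n,s)\le O\!\left(\frac{ns}{\log s}\right).
$$

(ii) For all $s$ with $n\le s\le n^2$, we have $\Gamma(n,s)\ge ns/2^{O(\log^{3/4}n)}$. In particular, $\Gamma(n,n)=n^{2-o(1)}$.

*Proof.* The upper bounds follow from Proposition 1. For the lower bounds we run the construction with $n'\le n/2$ main variables, so that $\Phi$ has at most $n$ variables.

(i) Fix an odd $t\ge 3$ with $2/t+1/(1+\varepsilon)<1$. Let $n'=\lfloor n/2\rfloor$, and let $N$ be the largest power of two that is at most $cs/\log_2 s$, for a small constant $c>0$. Then
$$
m,K=O(\log s),\qquad d=O(\log n),\qquad M^t=O(s^{2/t}\log^tn),
$$
with constants depending only on $t$. The parameters are admissible because $\log_2 s\le n^{1/3}$. Since $n\le s^{1/(1+\varepsilon)}$, we have $M^tn'=o(s)$. The size (3) is thus $O(cs)+o(s)$, which is at most $s$ for small $c$. Theorem 1 gives the lower bound $\Lambda=\Omega\big(Nn/(\log s\log n)\big)$, as claimed.

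(ii) Take an odd $t=\Theta(\log^{1/4}n)$. For all $N,n'\le n^2$, each of $\tau,\gamma^{-1},m,K,d$ is at most $2^{O(\sqrt{\log n})}$, and
$$
M^t\le(8d)^t(4N)^{2/t}\le2^{O(\log^{3/4}n)}.
$$
So there is a number $H\ge1$, with $H=2^{O(\log^{3/4}n)}$ and independent of $N$ and $n'$, such that $|\Phi|\le H(N+n')$. Let $n'=\lfloor n/(2H)\rfloor$, and let $N$ be the largest power of two that is at most $s/(2H)$. The parameters are admissible because $n'=n^{1-o(1)}$. We obtain $|\Phi|\le s$ and $\Lambda\ge ns/2^{O(\log^{3/4}n)}$. ∎

Theorem 2 bounds the size of the output. It therefore rules out a smoothing algorithm with running time $O(s^{2-\delta})$ or $O(n^{1-\delta}s)$ for every $\delta>0$.

## 4 Applications in Approximation and Semiring Inference

In density estimation one is usually content with a network that is close to the target. We show that this freedom does not remove the cost of smoothness. Consider the distribution
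$$
P(i,x)=P_i(x)/N
$$
over $Z$ and the main variables. It is generated by a decomposable, non-smooth SPN of depth four, under the convention that variables not reached by the sampled induced tree are set to 0. The root is a uniform sum over contexts. Each context is a product of the indicators for $Z=i$ and of $m$ uniform sums over its nonempty cells. Each cell is a shared uniform sum of indicators $\mathbb I[X_j=1]$. Since $\log_2N\le m$, this network also has the size (3).

An approximating network may give positive probability to sets that miss a color, so the exchange argument of Lemma 5 no longer applies. We replace it by the weighted form of Lemma 3.

**Theorem 3.** Let $\mathcal S$ be a smooth decomposable SPN over $Z,X_1,\dots,X_n$ whose distribution $Q$ is within total variation distance $1/2$ of $P$. Then $|\mathcal S|\ge\Lambda$.

*Proof.* We may assume that $\nu\le Nn$. Let $\kappa$ be the normalizing constant of $\mathcal S$, and let $Q(i)$ be the marginal probability of context $i$. Fix an unresolved context $i$ and a node $v$.

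For $L\subseteq[m]$, let $f_{v,L}$ be the sum of $V_v(x')$ over the sets $x'\subseteq U_v$ that consist of exactly one element of each color in $L$. Let $g_{v,L}$ be the sum of $D_v(x'')/\kappa$ over the sets $x''\subseteq[n]\setminus U_v$ that consist of exactly one element of each color outside $L$. By Lemma 3,
$$
\frac1\kappa\sum_{x\in A_{v,L}}D_v(x)V_v(x)=f_{v,L}\,g_{v,L}.
$$
Each $x'$ and each $x''$ is counted for at most one $L$. Using Lemma 3 again,
$$
\Big(\sum_Lf_{v,L}\Big)\Big(\sum_Lg_{v,L}\Big)\le\frac1\kappa\sum_{x\subseteq[n]}D_v(x)V_v(x)\le Q(i). \tag{7}
$$
The last step says that the induced trees through $v$ carry at most the whole mass of the context. It is the counterpart of the bound $\lambda_{k,j}\le1$ in [22].

Since $P_i$ is supported on transversals, (6) and Lemma 4 give
$$
\begin{aligned}
\sum_x\min\{P(i,x),Q(i,x)\}
&\le\sum_v\sum_{L\text{ balanced}}\min\{\theta/N,\ f_{v,L}\,g_{v,L}\}\\
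&\le\sqrt{\theta/N}\,\sum_v\sum_L\sqrt{f_{v,L}\,g_{v,L}}\\
&\le\nu\sqrt{\theta\,Q(i)/N}.
\end{aligned}
$$
The second line bounds a minimum by a geometric mean. The third uses Cauchy–Schwarz and (7).

Another application of Cauchy–Schwarz gives $\sum_i\sqrt{Q(i)/N}\le1$. The unresolved contexts therefore contribute at most $\nu\sqrt\theta\le1/4$ to $\sum_{i,x}\min\{P(i,x),Q(i,x)\}$. This sum equals one minus the total variation distance, so it is at least $1/2$. Each resolved context contributes at most $1/N$. Hence at least $N/4$ contexts are resolved, and Lemma 6 applies. ∎

With the parameters from the proof of Theorem 2, both of its lower bounds carry over to approximation.

Our second application concerns algorithms that never build a smooth circuit. When division is available and the two literal weights of each variable have a nonzero sum, weighted model counting on a deterministic DNNF can avoid smoothing by renormalizing the weights [11]. Shih et al. [18] note that no such technique is known over general semirings. We show that none can be substantially faster than smoothing.

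Introduce one indeterminate for each literal. The *model polynomial* of $\Phi$ is the sum, over all models, of the product of the indeterminates of the true literals. The reduction below is the standard homogeneity argument for semiring computations [8].

**Corollary 1.** Each of the following requires circuits of size $\Omega(\Lambda)$:

(a) computing the model polynomial of $\Phi$, or all its first partial derivatives, using $+$, $\times$ and nonnegative constants;

(b) computing the maximum total literal weight of a model of $\Phi$, for all real weights, using $\max$, $+$ and real constants.

*Proof.* (a) Consider any such circuit whose output has the same monomials as the model polynomial. Delete the gates that compute zero, and then those that no longer feed the output. For each remaining gate $g$ there is a monomial $\mu_g$ whose product with any monomial of $g$ is a monomial of the output.

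Every output monomial contains exactly one literal of each variable. So every monomial of $g$ contains exactly one literal of each variable absent from $\mu_g$, and nothing else. It follows that the children of a sum involve the same variables, and the children of a product involve disjoint variables. Reading $+$, $\times$ and positive constants as $\vee$, $\wedge$ and true gives a smooth DNNF for $\Phi$, and Theorem 1 applies. The model polynomial can be recovered with three further gates from its derivatives with respect to the two literals of one variable, so the bound also holds for the derivatives.

(b) Read the circuit over $(+,\times)$ with all constants replaced by 1, and let $\mathcal E$ be the set of exponent vectors of the resulting monomials. On a weight vector $w$, the original circuit computes $\max_{e\in\mathcal E}(c_e+\langle e,w\rangle)$ for some constants $c_e$. Scaling $w$ to infinity shows that $\mathcal E$ has the same convex hull as the literal incidence vectors of the models. The integer points of a $0/1$ polytope are exactly its vertices, so the two sets coincide. The argument for (a) now applies. ∎

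## 5 Conclusion

We have shown that the classical smoothing procedure is optimal up to logarithmic factors for polynomial sizes $s\ge n^{1+\varepsilon}$, and up to a factor $n^{o(1)}$ for circuits of linear size. One tool is the factorization of the induced trees through a node into a forward value and a backward derivative. This factorization makes moments cheap to compute, and it also dictates which scopes a smooth network must contain. The cost persists under approximation in total variation, and for inference over the sum-product and max-sum semirings.

Several questions remain. A factor of $\log s\log n$ separates our upper and lower bounds. The hard circuits are sampled at random, and an explicit family would be of interest. Our construction also relies on conjunctions of many large subcircuits, so it does not cover free binary decision diagrams. Finally, lower bounds through forced scopes may apply to the other normal-form conversions for SPNs studied in [15].
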